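# Approximation Thresholds for the Firefighter Problem: Slow Vaccines and Speed Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the spreading model of the Firefighter problem, a vaccine travels through a network exactly as fast as the infection. The least budget per time-step that saves a given set of nodes can then be approximated within $O(\log n)$. We let the vaccine travel at a fraction of the infection's speed, and ask what a little extra speed is worth to a polynomial-time algorithm.

On directed graphs, at any fixed rational speed in $(0,1)$, the least budget is NP-hard to approximate within $2^{\log^{1-\varepsilon}n}$. Suppose instead that the algorithm's vaccine has speed $\sigma$ and the optimum's has speed $\rho$, for fixed rationals $0<\rho<\sigma<1$. Unless P = NP, the best ratio is then $\Theta(\log^2 n/\Delta)$, where $\Delta=\ln\frac{1-\rho}{1-\sigma}$. With no extra speed, every instance can be approximated within $O(\log^3n/\delta)$ at all speeds outside an instance-dependent set of measure less than $\delta$. For fixed $\delta\le1/8$ this is also optimal unless P = NP. The algorithms apply to undirected graphs as well; the lower bounds are proved for directed acyclic graphs.

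## 1 Introduction

A correction can spread through the same network as the rumor it answers, and an attenuated virus through the same population as the disease it prevents. Anshelevich, Chakrabarty, Hate and Swamy [2] showed that such spreading makes containment a covering problem. Their argument needs the remedy to keep pace with the infection. In this paper we study what can be computed when it falls behind.

**Model and the question.** An infection starts at a node $s$ of an $n$-node graph and crosses one arc per time-step. We may vaccinate $B$ nodes per step, and a vaccine of *speed* $\sigma\in(0,1]$ crosses an arc in time $1/\sigma$. In MinBudget we seek the least budget $B$, written $\mathrm{OPT}_\sigma$, that saves a given set $T$. Speed $1$ is the spreading model of [2], and speeds at most $1/n$ behave like its non-spreading model.

Intermediate speeds are named as an open direction in [2]. They also give the defender a second resource besides the budget, which suggests a question that appears to be new. *If an algorithm is given a slightly faster vaccine than the optimum, how much extra budget does it still need?*

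*Example 1.* Take the arcs $(s,a),(s,b),(a,t),(b,t)$ and $T=\{t\}$. At speed $1$, vaccinating $a$ at time $1$ saves $t$. At any lower speed, neither $a$ nor $b$ alone saves $t$, although the two together do. The submodularity on which [2] relies is therefore lost as soon as the vaccine slows down.

**Our Results.** For speeds $\rho<\sigma$ let
$$\Delta=\ln\frac{1-\rho}{1-\sigma},$$
with $\Delta=\infty$ if $\sigma=1$. In Section 3 we save $T$ at speed $\sigma$ with budget $O(\log n+\log^2n/\Delta)\cdot\mathrm{OPT}_\rho$. We deduce that each instance has a true $O(\log^3 n/\delta)$ approximation at all speeds outside a set of measure less than $\delta$.

In Section 4 we show that on directed graphs both bounds are tight up to absolute constants, for the fixed parameters in Table 1. Some relaxation is necessary: at a single prescribed speed in $(0,1)$, no polylogarithmic approximation exists unless P = NP. Thus every such speed has hard instances, while every instance is well approximable at most speeds.

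| Setting | Approximation | NP-hardness |
|---|---|---|
| Speed $1$ (from [2]) | $O(\log n)$ | $\Omega(\log n)$ |
| Speed $\sigma$ against $\mathrm{OPT}_\rho$, $0<\rho<\sigma<1$ | $O(\log^2n/\Delta)$ | $\Omega(\log^2n/\Delta)$ |
| All speeds outside a set of measure $<\delta$, $\delta\le 1/8$ | $O(\log^3n/\delta)$ | $\Omega(\log^3n/\delta)$ |
| One speed in $(0,1)$ | – | $2^{\log^{1-\varepsilon}n}$ |

**Table 1.** MinBudget on directed graphs. The parameters are fixed rationals, and $n$ is large in terms of them.

**Related Work.** The Firefighter problem is due to Hartnell [9]. For non-spreading MinBudget, [2] gives a $2\sqrt n$ approximation. Layered graphs and trees admit better ratios [1,2,3], and Lee [11] rules out constant ratios in general under a variant of the Unique Games Conjecture. The spreading model was studied further by Floderus et al. [7] and recently by Enright et al. [6], with vaccine and infection at equal speeds. We know of no earlier approximation bounds for intermediate speeds on general graphs.

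Several of our tools are borrowed. Speed augmentation comes from scheduling [10]. Turning an augmented guarantee into one for most values of the resource is Young's idea of loose competitiveness [14]. Our algorithm combines a variant of the path LP of [2] with that paper's repeated greedy procedure.

The basic set cover gadget is that of Lund and Yannakakis [12], derandomized as in [13]. Encoding monotone formulas by cuts is familiar from the label cut problem [15]. Hardness near $\log^2n$ was obtained for Group Steiner Tree, by a different multi-level construction, by Halperin and Krauthgamer [8]. The new ingredients here are the checkpoints of Lemma 2, the hashing of labels across time scales in Lemma 6, and the composition across speeds in Theorem 5.

## 2 Formal description of the model

An instance consists of a directed graph $G=(V,E)$ on $n$ nodes, a source $s$, and a set $T\subseteq V\setminus\{s\}$ containing a node reachable from $s$. An undirected edge is a pair of arcs. We write $d(u,v)$ for directed distance and $\log$ for $\log_2$.

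**Definition 1.** A *dose* is a pair $(u,\tau)\in V\times\{1,\dots,n\}$. A *strategy* $\Psi$ is a set of doses. Its *budget* is the largest number of its doses that share a time $\tau$.

At time $0$ the node $s$ is infected and all others are vulnerable. At speed $\sigma$ the process follows three rules.

- A node infected at time $\theta$ passes the infection to its out-neighbors at time $\theta+1$.
- A node vaccinated at time $\theta$ passes the vaccine to its out-neighbors at time $\theta+1/\sigma$. A dose $(u,\tau)$ delivers the vaccine to $u$ at time $\tau$.
- A vulnerable node permanently takes the state of whichever arrives first. Ties go to the vaccine.

This is the timing used in the LP and the sets $\Gamma(v)$ of [2]. A dose at a node that is no longer vulnerable has no effect and can be discarded. A node is *saved* if it is never infected.

**Objectives.** MinBudget asks for a strategy of least budget $\mathrm{OPT}_\sigma$ that saves all of $T$. Note that $1\le\mathrm{OPT}_\sigma\le n$. MaxSave fixes the budget and asks to save as many nodes of $T$ as possible.

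## 3 Algorithms for Slow Vaccines

Full proofs for this section are in Appendix C.

### 3.1 General Properties

Let $\mathcal P$ be the set of walks $(v_0,\dots,v_\ell)$ with $v_0=s$, $v_\ell\in T$ and $\ell\le n$. A dose $(u,\tau)$ *hits* such a walk *at position $i$ and speed $\sigma$* if
$$\tau+d(u,v_i)/\sigma\le i .$$
This ignores the possibility that the infection obstructs the vaccine, which turns out not to matter.

**Lemma 1.** *A strategy saves $T$ at speed $\sigma\in(0,1]$ if and only if every walk in $\mathcal P$ is hit at speed $\sigma$ by one of its doses.*

In particular, adding doses or increasing the speed never hurts.

### 3.2 Approximation with Extra Speed

Let $0<\rho<\sigma\le1$. If $\sigma<1$, put $\gamma=(\sigma-\rho)/(1-\sigma)$, so that $\Delta=\ln(1+\gamma)$. Define
$$j_1=1,\qquad j_{p+1}=j_p+1+\lfloor\gamma j_p/2\rfloor,$$
and let $J$ consist of the terms that are at most $n$. If $\sigma=1$, let $J=\emptyset$. The *checkpoints* of a walk $P$ of length $\ell$ are $J(P)=(J\cap[1,\ell])\cup\{\ell\}$. There are at most $K:=|J|+1$ of them.

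**Lemma 2.** *We have $K\le2+2\ln n/\Delta$. If $(u,\tau)$ hits $P\in\mathcal P$ at speed $\rho$, then $(u,\lceil\tau/2\rceil)$ hits $P$ at speed $\sigma$ at a checkpoint.*

So extra speed lets us inspect each walk at only a few positions. Define
$$\Gamma(v,j)=\{(u,\tau):\tau+d(u,v)/\sigma\le j\},\qquad y(v,j)=\sum_{(u,\tau)\in\Gamma(v,j)}x_u^\tau,$$
and consider the linear program
$$\text{minimize } B\quad\text{subject to}\quad \sum_u x_u^\tau\le B\ \ \forall\tau,\qquad\sum_{j\in J(P)}y(v_j,j)\ge1\ \ \forall P\in\mathcal P,\qquad x\ge0 .$$
A dose *covers* $(v,j)$ if it lies in $\Gamma(v,j)$. The algorithm is as follows.

1. Solve the LP, and let $B^*$ be its value. Call $(v,j)\in V\times[n]$ *heavy* if $y(v,j)\ge1/K$.
2. For $\tau=1,\dots,n$, pick $\lceil KB^*\rceil$ doses at time $\tau$, one by one, each covering as many uncovered heavy pairs as possible.
3. Repeat step 2 until all heavy pairs are covered. Output all the doses picked.

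**Theorem 1.** *Given an instance and rationals $0<\rho<\sigma\le1$, this algorithm runs in polynomial time and saves $T$ at speed $\sigma$ with budget $O(\log n+\log^2n/\Delta)\cdot\mathrm{OPT}_\rho$.*

### 3.3 Approximation at Most Speeds

A list of strategies is *$\alpha$-approximate at speed $\sigma$* if one of its members saves $T$ at speed $\sigma$ with budget at most $\alpha\cdot\mathrm{OPT}_\sigma$. Given $\sigma$, the best member can be found by simulation.

**Theorem 2.** *Given an instance and $\delta\in(0,1)$, one can compute in time $\mathrm{poly}(n,1/\delta)$ a list that is $O(\log^3n/\delta)$-approximate at every speed in $(0,1]$ outside a set of measure less than $\delta$. This set depends on the instance.*

The reason is that $\mathrm{OPT}_\sigma$ can halve only $\log n$ times as $\sigma$ grows.

## 4 Hardness for Slow Vaccines

The results of this section hold on directed acyclic graphs, with $n$ sufficiently large in terms of the fixed parameters. Full proofs are in Appendix D.

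**Theorem 3.** *There is an absolute constant $c>0$ such that, for all fixed rationals $0<\rho<\sigma<1$, it is NP-hard, given an instance and an integer $B$, to distinguish $\mathrm{OPT}_\rho\le B$ from $\mathrm{OPT}_\sigma>(c\log^2n/\Delta)B$.*

(Proof Sketch) A slow vaccine that arrives just ahead of the infection is soon overtaken. This lets us place $\Theta(\log n/\Delta)$ layers in series so that vaccine entering one layer is useless in the next. We hash the labels of a Label Cover constraint to these layers and put a set cover gadget in each. A consistent pair of labels closes the layer to which it is hashed. Inconsistent labels close a layer only if $\Omega(\log n)$ of them land in it. The two factors multiply.

**Theorem 4.** *For every fixed rational speed $\rho\in(0,1)$ and every fixed $\varepsilon>0$, MinBudget at speed $\rho$ is NP-hard to approximate within $2^{\log^{1-\varepsilon}n}$.*

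The next theorem shows that the extra factor in Theorem 2 is unavoidable.

**Theorem 5.** *There is an absolute constant $c>0$ such that the following holds for every fixed $\delta\in(0,1/8]$. Unless P = NP, no polynomial-time algorithm always outputs a list that is $(c\log^3n/\delta)$-approximate at even one speed in $[\frac14,\frac14+\delta]$.*

(Proof Sketch) Divide the interval into $\Theta(\log n)$ pieces, each with $\Delta=\Theta(\delta/\log n)$. For each piece build a hard instance, halving the budget from one piece to the next. We arrange that at any given speed, all the instances together cost only a constant times the budget of the current one, provided the Label Cover instance is satisfiable.

For MaxSave, extra speed short of $1$ does not lead to good approximations. At speed $1$ there is a $(1-1/e)$ approximation [2].

**Corollary 1.** *Fix rationals $0<\rho\le\sigma<1$ and $\varepsilon>0$. Given an instance and a budget, it is NP-hard to distinguish the case that all of $T$ can be saved at speed $\rho$ from the case that at most $|T|/n^{1-\varepsilon}$ nodes of $T$ can be saved at speed $\sigma$.*

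## References

1. D. Adjiashvili, A. Baggio, R. Zenklusen. Firefighting on trees beyond integrality gaps. *SODA*, 2017.
2. E. Anshelevich, D. Chakrabarty, A. Hate, C. Swamy. Approximation algorithms for the Firefighter problem: cuts over time and submodularity. *ISAAC*, 2009. Journal version in *Algorithmica*, 2012.
3. P. Chalermsook, J. Chuzhoy. Resource minimization for fire containment. *SODA*, 2010.
4. I. Dinur, S. Safra. On the hardness of approximating label-cover. *Inf. Process. Lett.* 89, 2004.
5. I. Dinur, D. Steurer. Analytical approach to parallel repetition. *STOC*, 2014. arXiv:1305.1979.
6. J. Enright, M. A. Huggan, E. Hunter-Frankland, M.-E. Messinger, D. Pearson. The Infectious Vaccination Problem: a variant of Firefighting with spreading defence. arXiv:2610.05459, 2026.
7. P. Floderus, A. Lingas, M. Persson. Towards more efficient infection and fire fighting. *Int. J. Found. Comput. Sci.* 24, 2013.
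8. E. Halperin, R. Krauthgamer. Polylogarithmic inapproximability. *STOC*, 2003.
9. B. Hartnell. Firefighter! An application of domination. *25th Manitoba Conference on Combinatorial Mathematics and Computing*, 1995.
10. B. Kalyanasundaram, K. Pruhs. Speed is as powerful as clairvoyance. *J. ACM* 47, 2000.
11. E. Lee. Improved hardness for cut, interdiction, and firefighter problems. *ICALP*, 2017. arXiv:1607.05133.
12. C. Lund, M. Yannakakis. On the hardness of approximating minimization problems. *J. ACM* 41, 1994.
13. M. Naor, L. Schulman, A. Srinivasan. Splitters and near-optimal derandomization. *FOCS*, 1995.
14. N. Young. The $k$-server dual and loose competitiveness for paging. *Algorithmica* 11, 1994.
15. P. Zhang, J.-Y. Cai, L. Tang, W. Zhao. Approximation and hardness results for label cut and related problems. *J. Comb. Optim.* 21, 2011.

## A Open Problems

Our lower bounds use arc directions to keep the infection off the paths that carry the vaccine. We do not determine the thresholds for undirected graphs. We also give no algorithm matching Theorem 4.

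## B Background on Hard Problems and Universal Sets

A Label Cover instance is a bipartite multigraph with edge set $\mathcal E$, an alphabet $\Sigma$, and a possibly partial map $\pi_e:\Sigma\to\Sigma$ for each edge $e=(u,v)$. Labels $a$ at $u$ and $b$ at $v$ satisfy $e$ if $\pi_e(a)=b$. The *value* is the largest fraction of edges satisfied by one labeling.

**Fact 1** ([5, Corollary 1.4]). *For every constant $C$, it is NP-hard to distinguish Label Cover instances of size $N$, with $|\Sigma|\le N$, that have value $1$ from those with value at most $\log^{-C}N$.*

We take $C=11$ and call the two cases YES and NO.

**Fact 2** ([13]). *In time $2^{O(k)}\mathrm{poly}(|\Sigma|)$ one can construct a family $\mathcal A$ of subsets of $\Sigma$ with the following property. For all disjoint $Y,Y'\subseteq\Sigma$ with $|Y|+|Y'|\le k$, some $A\in\mathcal A$ contains $Y$ and avoids $Y'$.*

**Fact 3** ([4]). *For every $\varepsilon>0$, given a monotone AND–OR–AND formula of size $N$, it is NP-hard to estimate within $2^{\log^{1-\varepsilon}N}$ the least number of true variables in a satisfying assignment.*

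## C Proofs from Section 3

### Proof of Lemma 1

Let $(u,\tau)\in\Psi$, and suppose $\theta=\tau+d(u,v)/\sigma$ is finite. We claim that $v$ is either vaccinated by time $\theta$ or infected strictly before $\theta$. This is clear for $v=u$. Otherwise, apply the claim inductively to the predecessor of $v$ on a shortest path from $u$. If the predecessor is vaccinated by time $\theta-1/\sigma$, the vaccine reaches $v$ by $\theta$. If it is infected strictly before $\theta-1/\sigma$, the infection reaches $v$ strictly before $\theta$, because $1/\sigma\ge1$. In both cases the claim holds for $v$.

Suppose a node of $T$ is infected. Tracing the infection back gives a path in $\mathcal P$ whose node $v_i$ is infected at time exactly $i$. By the claim, $i<\tau+d(u,v_i)/\sigma$ for every dose and every $i$. So this path is not hit.

Conversely, suppose a walk in $\mathcal P$ is not hit. Vaccine originating from $(u,\tau)$ cannot reach $v_i$ before time $\tau+d(u,v_i)/\sigma$, so $v_i$ is not vaccinated by time $i$. By induction on $i$, each $v_i$ is infected by time $i$, and this includes the last node. ∎

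### Proof of Lemma 2

If $\sigma=1$ then $K=1$. A dose hitting position $i$ also hits position $\ell$ at speed $1$, since $d(u,v_\ell)\le d(u,v_i)+\ell-i$.

Now let $\sigma<1$. We have $j_{p+1}\ge(1+\gamma/2)j_p$ and $(1+\gamma/2)^2\ge e^\Delta$, which gives the bound on $K$.

Suppose $\tau+d/\rho\le i$, where $d=d(u,v_i)$. Let $j$ be the first checkpoint with $j\ge i$. If $i=1$ then $j=1$. Otherwise $j_p<i\le j\le j_{p+1}$ for some $p$. In both cases $j-i\le\gamma(i-1)/2$. With $\xi=(1-\rho/\sigma)/2\le1/2$, this reads
$$(1/\sigma-1)(j-i)\le\xi(i-1).$$
Put $\tau'=\lceil\tau/2\rceil$. Since $\tau'-1\le(\tau-1)/2$ and $d/\sigma=(1-2\xi)d/\rho$,
$$\tau'-1+d/\sigma\le(1-\xi)(\tau-1+d/\rho)\le(1-\xi)(i-1).$$
Adding the two inequalities gives $\tau'+(d+j-i)/\sigma\le j$. Finally, $d(u,v_j)\le d+j-i$. ∎

### Proof of Theorem 1

For each length $\ell$, the walk constraints can be separated by a node-weighted shortest path computation on $V\times\{0,\dots,\ell\}$. Hence the LP is solvable in polynomial time.

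Take an optimal strategy for speed $\rho$ and replace each dose $(u,\tau)$ by $(u,\lceil\tau/2\rceil)$. By Lemmas 1 and 2, the result is feasible for the LP. So $B^*\le2\,\mathrm{OPT}_\rho$, and $b:=\lceil KB^*\rceil\le2K\,\mathrm{OPT}_\rho$.

Every walk in $\mathcal P$ has a checkpoint $j$ with $(v_j,j)$ heavy. By Lemma 1, covering all heavy pairs therefore saves $T$ at speed $\sigma$.

Consider one execution of step 2. Let $g_\tau$ be the number of heavy pairs newly covered by the doses picked at time $\tau$. Let $U$ be the set of heavy pairs still uncovered at the end, and let $c(u,\tau)$ count the pairs of $U$ that $(u,\tau)$ would cover. The dose $(u,\tau)$ was available for each of the $b$ picks at time $\tau$, so $g_\tau\ge b\,c(u,\tau)$. Hence
$$|U|\le K\sum_{(v,j)\in U}y(v,j)=K\sum_{u,\tau}x_u^\tau\,c(u,\tau)\le\frac{KB^*}{b}\sum_\tau g_\tau\le\sum_\tau g_\tau .$$
Each execution thus covers at least half of the remaining heavy pairs. There are at most $n^2$ such pairs, so the budget is at most $2K(2\log n+1)\,\mathrm{OPT}_\rho$. The bound on $K$ finishes the proof. ∎

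### Proof of Theorem 2

Let $m$ be the least integer greater than $(2+2\log n)/\delta$. For $i=2,\dots,m-1$, let $\Psi_i$ be the output of Theorem 1 for the speeds $(i-1)/m$ and $i/m$. Here $\Delta\ge1/m$, so $\Psi_i$ has budget $O(m\log^2n)\,\mathrm{OPT}_{(i-1)/m}$. It saves $T$ at all speeds at least $i/m$.

Call $i$ *bad* if $\mathrm{OPT}_{(i-1)/m}/\mathrm{OPT}_{(i+1)/m}>2$. These ratios are at least $1$, and their product over the indices of one parity is at most $n$. So at most $2\log n$ indices are bad.

If $i$ is not bad, the list $(\Psi_2,\dots,\Psi_{m-1})$ is $O(m\log^2n)$-approximate throughout $[i/m,(i+1)/m]$. The remaining speeds have measure at most $(2+2\log n)/m<\delta$. ∎

## D Proofs from Section 4

We first describe graph gadgets and how to combine them. We then encode a covering problem in a gadget, and prove a gap for that covering problem.

### Gadgets

A *gadget* has three parts.

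- The *body* is a directed graph with an entry and an exit, in which every node lies on an entry–exit path. Each body node $v$ has a positive integer depth $\mathrm{dep}(v)$, and each arc increases depth by one.
- The *controls* are further nodes, with no incoming arcs.
- The *feeds* are directed paths from controls to body nodes. Each feed has its own new internal nodes.

A dose $(x,\tau)$ at a control *blocks* a body node $v$ at speed $\sigma$ if $\tau+d(x,v)/\sigma\le\mathrm{dep}(v)$. Along a body arc, depth grows by $1$ and travel time by $1/\sigma\ge1$. Therefore:

$(*)$ *If $(x,\tau)$ blocks $v$, it blocks every body node on a shortest path from $x$ to $v$.*

Let $\mathrm{cost}_\sigma$ be the least budget of a set of doses at controls that blocks a node on every entry–exit path, or $\infty$ if there is no such set. It is nonincreasing in $\sigma$. The gadget is *sealed* at speed $\sigma$ if no dose at a control blocks the exit.

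Disjoint gadgets with matching depths can be put *in series*, by identifying each exit with the next entry.

**Lemma 3.** *At any speed, the cost of a series is at most the least cost of its parts. Equality holds if all parts but the last are sealed at that speed.*

*Proof.* Every entry–exit path crosses every part, which gives the inequality. Suppose the parts are sealed as stated. By $(*)$, each dose blocks nodes of its own part only. If the budget is below the cost of every part, then each part has an entry–exit path not blocked by its own doses. The concatenation of these paths is unblocked. ∎

**Lemma 4.** *Given a gadget with exit depth $H$ and an integer $M\ge1$, one can build an acyclic instance, in time polynomial in $M$, $H$ and the gadget's size, such that for all $\sigma\in(0,1]$,*
$$\min(\mathrm{cost}_\sigma,M)\le\mathrm{OPT}_\sigma\le\mathrm{cost}_\sigma .$$

*Proof.* Join a new source $s$ to the entry by a path whose length is the entry's depth. Make $MH$ copies of everything except $s$ and the controls, and let $T$ consist of the exits. A walk from $s$ to $T$ stays in one copy and visits each of its body nodes $v$ at position $\mathrm{dep}(v)$. Lemma 1 gives the upper bound.

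A strategy of budget $B<M$ has at most $BH<MH$ doses at times up to $H$, so some copy receives none of them. Later doses and doses at $s$ hit no walk, and nodes of other copies cannot reach this copy. If the exit of this copy is saved, the doses at controls must therefore block all of its entry–exit paths. Thus $B\ge\mathrm{cost}_\sigma$. ∎

### Encoding a covering problem

An *$(R,Q)$-system* consists of a set $X$ of variables and a nonempty collection of *tests*. For each $(r,q)\in[R]\times[Q]$, a test specifies a nonempty list of *clauses*. Clauses are subsets of $X$ and may be empty.

A tuple $(X_1,\dots,X_R)$ of subsets of $X$ *passes* a test if, for some $(r,q)$, the set $X_r$ meets every clause in list $(r,q)$. Let $\kappa$ be the minimum of $\max_r|X_r|$ over the tuples that pass all tests.

**Lemma 5.** *Let $0<\rho<\sigma<1$ be rational, and let $\gamma=(\sigma-\rho)/(1-\sigma)$. Take an $(R,Q)$-system and positive integers $w,a,D$ such that*

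1. *$D=2$ or $Q=1$;*
2. *$(D-1)/Q\ge4\gamma$;*
3. *$Q$ divides $a$, and $a\ge4/\min(\rho,\sigma-\rho)$.*

*Then there is a gadget with entry depth $a$ and exit depth $aD^R$ that is sealed at speed $\sigma$ and satisfies*
$$\mathrm{cost}_\rho\le w\kappa,\qquad\mathrm{cost}_\sigma\ge w\kappa/24 .$$
*It can be built in time polynomial in $w$, $aD^R$ and the input size.*

*Proof.* Let $\eta=1-\rho/\sigma$, so that $1/\sigma-1=\eta/\gamma$. Condition 3 gives $\rho a\ge4$, $\gamma a\ge4$ and $\eta a\ge4/\sigma$. For each *round* $r\in[R]$ put
$$A_r=aD^{r-1},\qquad\Lambda_r=(D-1)A_r/Q,\qquad m_r=\lfloor\eta a/4\rfloor D^{r-1}.$$
These are integers, with $\eta A_r/8\le m_r\le\eta A_r/4$. By condition 2, $\Lambda_r-1\ge3\gamma A_r$.

*Construction.* Round $r$ has $wm_r$ *banks*. Each bank has one control for each variable.

For each test, join the common entry to the common exit by a chain of $RQ$ layers, indexed by $(r,q)$ in lexicographic order. Consecutive layers meet in a single *junction*. The entry and exit also count as junctions.

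Layer $(r,q)$ consists of internally disjoint paths of length $\Lambda_r$ between its two junctions, called *lanes*. There is one lane for each pair consisting of a clause in list $(r,q)$ and a bank of round $r$. Thus round $r$ runs from depth $A_r$ to depth $DA_r$.

The first internal node of a lane is its *head*. By condition 1, its depth $t$ lies in $(A_r,2A_r]$. For each variable of the lane's clause, add a feed from that variable's control in the lane's bank to the head. The feed has length
$$f=\lfloor\rho(t-2m_r)\rfloor,$$
which is positive because $t-2m_r\ge A_r/2$.

*Upper bound.* Take an optimal tuple. In every bank of round $r$, dose the controls of $X_r$ during the times $m_r+1,\dots,2m_r$. These windows are disjoint for different $r$, so budget $w\kappa$ suffices. Since $2m_r+f/\rho\le t$, at speed $\rho$ each dose blocks all the heads that its control feeds. Every chain therefore has a layer in which all heads are blocked.

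*Lower bound.* Suppose a dose $(x,\tau)$ at a control of round $r$ blocks $v$ at speed $\sigma$. A shortest path from $x$ to $v$ enters the body at the head of a lane fed by $x$. By $(*)$ this head is blocked, so
$$\tau\le t-f/\sigma\le\eta t+2m_r+1/\sigma\le3\eta A_r\le24m_r .$$
If the path continued to the junction at the end of the lane, that junction would be blocked too. This would give
$$\tau\le t-f/\sigma-(\eta/\gamma)(\Lambda_r-1)\le0,$$
which is impossible. So $v$ is an internal node of a lane fed by $x$. In particular the gadget is sealed.

Now let doses of budget $B$ block every entry–exit path. In each round $r$, some bank receives at most $24m_rB/(wm_r)=24B/w$ doses by time $24m_r$. Let $X_r$ be the set of variables dosed in that bank by then.

If $(X_1,\dots,X_R)$ failed a test, every layer $(r,q)$ of that test's chain would have a lane from the chosen bank whose clause misses $X_r$. These lanes would form an unblocked path. Hence $\kappa\le24B/w$. ∎

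### A gap for the covering problem

**Lemma 6.** *Take a Label Cover instance of sufficiently large size $N$, and let $\kappa_0=2|\mathcal E|$. Let $k,R,Q$ be positive integers with $\log N\le k\le2\log N$, $R\le k$ and $Q\le k^2$. In time $N^{O(1)}$ one can build an $(R,Q)$-system with $\kappa\le\kappa_0$ in the YES case and $\kappa>\kappa_0\,kRQ/64$ in the NO case.*

*Proof.* Give each vertex $v$ of the instance $\deg(v)$ *clones*, so there are $\kappa_0$ clones in all. The variables are the pairs (clone, label).

Let $\mathcal A$ be the family of Fact 2. Choose a prime $p=N^{O(1)}$ with $p\ge\max(|\Sigma|,k^3)$, and view $\Sigma$ as a subset of $\mathbb F_p$. For each nonempty $I\subseteq[R]$, fix a map $\psi_I:\mathbb F_p\to I\times[Q]$ whose fibers have size at most $2p/(|I|Q)$.

There is one test for each choice of

- an edge $e=(u,v)$, with clones $u'$ of $u$ and $v'$ of $v$;
- a nonempty set $I\subseteq[R]$;
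- a polynomial $g$ over $\mathbb F_p$ of degree at most $7$.

Let $Z_{r,q}=\{b\in\Sigma:\psi_I(g(b))=(r,q)\}$. List $(r,q)$ of the test contains, for each $A\in\mathcal A$, the clause
$$\{(u',a):\pi_e(a)\in Z_{r,q}\setminus A\}\ \cup\ \{(v',b):b\in Z_{r,q}\cap A\}.$$
Since $R\le k\le2\log N$, the system has size $N^{O(1)}$.

*YES case.* Let every $X_r$ give each clone the label of its vertex in a satisfying labeling. In any test, the label $b$ of $v$ lies in some $Z_{r,q}$. Each clause of that list is met at $v'$ if $b\in A$, and at $u'$ otherwise.

*NO case.* Put $\alpha=kRQ/64$ and suppose $|X_r|\le\alpha\kappa_0$ for all $r$. We find a test that fails.

For each vertex $v$, select the clone that receives the fewest labels, summed over the $R$ sets. Let $L_r(v)$ be its set of labels in $X_r$, and let $W(v)=\sum_r|L_r(v)|$. Then
$$\sum_{(u,v)\in\mathcal E}\big(W(u)+W(v)\big)=\sum_v\deg(v)W(v)\le\sum_r|X_r|\le2\alpha R|\mathcal E| .$$
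So at least half of the edges are *light*, meaning that $W(u)+W(v)\le4\alpha R$.

Suppose every light edge had a satisfying pair of labels in $\bigcup_rL_r(u)\times\bigcup_rL_r(v)$. Choose labels uniformly from these unions. Each light edge is then satisfied with probability at least $(2\alpha R)^{-2}$. Since $2\alpha R\le k^5/32\le\log^5N$, the value would be at least $\frac12\log^{-10}N>\log^{-11}N$, a contradiction.

Hence some light edge $e=(u,v)$ has $\pi_e(L_r(u))\cap L_r(v)=\emptyset$ for all $r$. Use this edge, its selected clones, and
$$I=\{r:|L_r(u)|+|L_r(v)|\le8\alpha\}.$$
Because $e$ is light, $|I|\ge R/2$.

Let $S_r=\pi_e(L_r(u))\cup L_r(v)$, and choose $g$ uniformly at random. For $r\in I$, the quantity $|S_r\cap Z_{r,q}|$ is a sum of $8$-wise independent indicators, with mean at most $16\alpha/(|I|Q)\le k/2$. Its eighth central moment is $O(k^4)$, since only terms in which every index occurs at least twice contribute to the expansion. So it exceeds $k$ with probability $O(k^{-4})$.

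There are at most $k^3$ pairs $(r,q)$. For large $N$, some $g$ therefore gives $|S_r\cap Z_{r,q}|\le k$ for all of them. This includes the pairs with $r\notin I$, for which $Z_{r,q}$ is empty.

For each $(r,q)$, Fact 2 now provides an $A\in\mathcal A$ that contains $\pi_e(L_r(u))\cap Z_{r,q}$ and avoids $L_r(v)\cap Z_{r,q}$. The clause of this $A$ misses $X_r$. So the test fails. ∎

### Proof of Theorem 3

Recall that $\Delta=\ln(1+\gamma)$. We choose $D$ and $Q$ in two cases.

- If $\gamma\le1/4$, take $D=2$ and $Q=\lfloor1/(4\gamma)\rfloor$. Then $Q\ge1/(8\gamma)\ge1/(16\Delta)$.
- If $\gamma>1/4$, take $Q=1$ and $D=1+\lceil4\gamma\rceil$. Then $D\le1+8\gamma\le e^{8\Delta}$.

In both cases conditions 1 and 2 of Lemma 5 hold, and $Q/\ln D\ge1/(16\Delta)$. Let $a$ be the least integer satisfying condition 3. The numbers $a,D,Q$ depend only on $\rho$ and $\sigma$.

Given a Label Cover instance of large size $N$, apply Lemma 6 with $k=\lceil\log N\rceil$ and $R=\lfloor\ln N/\ln D\rfloor$. Then apply Lemma 5 with $w=1$, and Lemma 4 with $M=\kappa_0k^4$.

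In the YES case $\mathrm{OPT}_\rho\le\kappa_0$. In the NO case, using $R\ge\ln N/(2\ln D)$,
$$\mathrm{OPT}_\sigma>\frac{kRQ}{1536}\,\kappa_0\ge\frac{\ln^2N}{1536\cdot32\,\Delta}\,\kappa_0 .$$
The exit depth is at most $aN$. So $n\le N^C$ for an absolute constant $C$, once $N$ is large in terms of $\rho$ and $\sigma$. The theorem follows from Fact 1. ∎

### Proof of Theorem 4

Take a formula as in Fact 3, and repeat terms until every OR has the same number $Q$ of AND terms. This is a $(1,Q)$-system: each OR is a test, and each AND term is a list of singleton clauses. Its value $\kappa$ is the minimum in Fact 3.

Put $\gamma=1/(4Q)$ and $\sigma=(\rho+\gamma)/(1+\gamma)$, so that $\gamma=(\sigma-\rho)/(1-\sigma)$. Apply Lemma 5 with $D=2$, $w=1$ and the least admissible $a$, which is $O(Q)$ for fixed $\rho$. Then apply Lemma 4 with $M=|X|$. The instance has polynomial size, and
$$\kappa/24\le\mathrm{OPT}_\sigma\le\mathrm{OPT}_\rho\le\kappa .$$
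Fact 3, applied with $\varepsilon/2$, completes the proof. ∎

### Proof of Theorem 5

By increasing $\delta$ by a factor less than $2$, we may assume that $1/\delta$ is a power of two. Take a Label Cover instance of large size $N$, and let $k$ be the power of two in $[\log N,2\log N)$. Put
$$\zeta=\delta/k,\qquad\rho_i=\tfrac14+i\zeta,\qquad B_i=k\,2^{k-i}\kappa_0,\qquad\beta=\frac{k^3}{12288\,\delta}.$$
We build one instance such that, for every $i\in[k]$,
$$\text{YES}\ \Rightarrow\ \mathrm{OPT}_{\rho_{i-1}}\le51B_i,\qquad\qquad\text{NO}\ \Rightarrow\ \mathrm{OPT}_{\rho_i}\ge\beta B_i. \tag{1}$$

*Stages.* For $i\in[k]$ and $b\in\{1,2,4,\dots,k\}$, let $S_{i,b}$ be the gadget given by Lemmas 6 and 5 for the speeds $\rho_{i-b}<\rho_i$, with
$$R=k/b,\qquad Q=1/(8b\zeta),\qquad D=2,\qquad w=b^2k\,2^{k-i}.$$
Both speeds lie in $[1/8,3/8]$, so $\gamma\le2b\zeta$ and condition 2 holds. The number $Q$ is an integer, and $Q\le k^2$ for large $N$. Every positive multiple of $4/\zeta$ is an admissible entry depth.

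In the YES case, $S_{i,b}$ has cost at most $b^2B_i$ at speed $\rho_{i-b}$. In the NO case, its cost at speed $\rho_i$ is at least $b^2B_i\,kRQ/1536=\beta B_i$. It is always sealed at speed $\rho_i$.

*Assembly.* For each $i$, put $S_{i,1},S_{i,2},S_{i,4},\dots,S_{i,k}$ in series, starting at depth $4/\zeta$. The last exit has depth $H_0=(4/\zeta)2^{2k-1}=N^{O(1)}$.

Append one more gadget, the *switch*. Its body is a single arc, and its one control has a feed of length $\rho_{i+1}H_0$, an integer, to its exit. The exit has depth $H_0+1$. So the switch has cost $1$ at speeds at least $\rho_{i+1}$, and infinite cost at lower speeds.

Apply Lemma 4 to this series with $M=\lceil\beta B_1\rceil$, obtaining an instance $G_i$. Identify the sources of $G_1,\dots,G_k$ and take the union of their target sets. No node outside $G_i$ can reach $G_i$. By Lemma 1, the optimum of the union lies between the maximum and the sum of the optima of the $G_i$. For large $N$ we have $n\le N^C$, with $C$ absolute.

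*NO case.* By Lemmas 3 and 4, $G_i$ alone needs budget at least $\beta B_i$ at speed $\rho_i$.

*YES case.* At speed $\rho_{i-1}$ we save each $G_j$ using just one part of its series.

- For $j\le i-2$, use the switch. These instances cost at most $k\le B_i$ in total.
- For $j=i-1$, use $S_{j,1}$, at cost at most $2B_i$.
- For $j=i+m$ with $m\ge0$, use $S_{j,b}$, where $b$ is the power of two in $[m+1,2(m+1))$. Then $b\le k$ and $\rho_{j-b}\le\rho_{i-1}$. The cost is at most $4(m+1)^22^{-m}B_i$.

Since $\sum_{m\ge0}(m+1)^22^{-m}=12$, the total is at most $51B_i$. This proves (1).

Suppose an algorithm as in the theorem exists, and run it on this instance. Accept if, for some $i\in[k]$, a listed strategy of budget less than $\beta B_i$ saves $T$ at speed $\rho_i$. By (1), we never accept in the NO case.

In the YES case, the list meets its guarantee at some speed in some interval $[\rho_{i-1},\rho_i]$. The corresponding strategy also saves $T$ at speed $\rho_i$, and its budget is at most $51B_i\cdot c\log^3n/\delta$. This is less than $\beta B_i$ for a small enough absolute constant $c$, so we accept. By Fact 1, P = NP. ∎

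### Proof of Corollary 1

Increasing $\sigma$ only strengthens the claim, so assume $\rho<\sigma<1$. For large $N$, the gadget in the proof of Theorem 3 has $\mathrm{cost}_\rho\le\kappa_0$ in the YES case and $\mathrm{cost}_\sigma>\kappa_0$ in the NO case. Apply the construction of Lemma 4, and set the budget to $\kappa_0$.

In the YES case, all $MH$ targets can be saved at speed $\rho$. In the NO case, the proof of Lemma 4 shows that a target is saved at speed $\sigma$ only if its own copy receives a dose by time $H$. So at most $\kappa_0H$ targets are saved.

The ratio is $M/\kappa_0$, while $n\le M\cdot N^{O(1)}$. Taking $M$ to be a sufficiently large fixed power of $N$ makes the ratio at least $n^{1-\varepsilon}$. ∎
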